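\documentclass{article}
\usepackage{amssymb,mathtools,geometry,amsthm}

\newcommand{\PPMun}{\ensuremath{\mathrm{PPM}^*}}
\newcommand{\PPMk}[1]{\ensuremath{\mathrm{PPM}_{#1}}}
\newcommand{\LZ}{\ensuremath{\mathrm{LZ}}}
\newcommand{\occ}{\operatorname{occ}}
\newcommand{\rend}{\operatorname{end}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Performance of \PPMun\ on the Binary Champernowne and Copeland--Erd\H{o}s Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jordon and Moser designed a normal sequence that \PPMun\ compresses and Lempel-Ziv 78 (LZ) does not. We ask what their version of \PPMun\ does to the classical normal sequences, obtained by listing a set of integers in binary. It encodes the first $N$ bits of Champernowne's sequence in $\Theta(N\log\log N/\log N)$ bits. If the multiples of $4$ are left out of the list, its best-case and worst-case compression ratios become exactly $1/64$ and $3/128$. On the list of primes its best-case ratio is $0$ and its worst-case ratio is positive, while LZ has ratio $1$. These results rest on one formula for the length of the output. It holds for every list at least as dense as the primes, up to a constant factor at each large length, and it decides exactly which of these lists are compressed to ratio $0$.
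\end{abstract}

\section{Introduction}

A binary sequence is \emph{normal} if, for each $n$, all strings of length $n$ appear in it with the same limiting frequency. The best known examples are lists. Champernowne's construction \cite{Ch} writes the positive integers one after another, which in binary gives
\[1\;10\;11\;100\;101\;110\;111\;1000\ldots\]
Copeland and Erd\H{o}s \cite{CE} proved that the list of any set with $X^{1-o(1)}$ elements below $X$ is normal as well. Their main example is the set of primes.

No lossless finite-state compressor shortens a normal sequence \cite{SS,DLLM}, but stronger algorithms can. Lathrop and Strauss \cite{LS} built a normal sequence compressed by the Lempel-Ziv 78 algorithm (LZ) \cite{ZL}. Pierce and Shields \cite{PS} used de Bruijn strings to separate two variants of Lempel-Ziv. The work closest to ours is that of Jordon and Moser \cite{JM} on \PPMun\ \cite{CT}, the version of Prediction by Partial Matching \cite{CW} with contexts of unbounded length. They order the strings of each length so that their concatenation repeats a de Bruijn string many times. LZ has ratio $1$ on the resulting sequence, whereas their estimates give \PPMun\ an output of $O(N\log\log N/\log N)$ bits on a prefix of length $N$.

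All of these sequences were made to suit the compressor. In this paper we ask whether \PPMun\ compresses the normal sequences that were already there. We have not found this question in the literature. For the algorithm described in \cite{JM}, and for lists written in binary, the answers are as follows.
\begin{enumerate}
\item Champernowne's sequence is encoded in $\Theta(N\log\log N/\log N)$ bits, and so is the lexicographic enumeration $0\,1\,00\,01\,10\,11\ldots$ of all strings (Theorem \ref{counting}). The separation in \cite{JM} therefore holds with no reordering at all. The lists of the composite numbers and of any infinite arithmetic progression also have ratio $0$ (Corollary \ref{progressions}).
\item The list of integers not divisible by $4$ has best-case ratio $1/64$ and worst-case ratio $3/128$ (Theorem \ref{four}).
\item The list of primes has best-case ratio $0$ and positive worst-case ratio (Theorem \ref{primes}). The ratio after the primes below $2^n$ is governed by the prime factors of $2^n-1,2^{n-1}-1,\ldots$ LZ has ratio $1$ on this sequence (Theorem \ref{lz}).
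\end{enumerate}

Our main result, Theorem \ref{main}, covers every list with at least $c2^m/m$ strings of each large length $m$. Neighbours in such a list usually differ only near their ends. The sequence thus spells out almost two full periods of each entry, and entries which are rotations of one another produce nearly the same text. \PPMun\ pays for each rotation class when it first meets it, and later members of the class are cheap. There is one exception. When two periodic stretches begin at the same point of the period, \PPMun\ can be drawn to a deterministic context with a very small count, again and again. The theorem computes this second cost up to an error controlled by the number of rotation classes.

Repeated digit patterns in Champernowne's sequence were used by Pirsic and Stockinger \cite{PiS} to show that its pair correlations are not Poissonian. The link between escapes and longest previous factors, used in Section \ref{ppm}, appears in Becker et al.\ \cite{Be}. Our lower bound on the number of rotation classes of primes combines a sieve with the Cauchy--Schwarz inequality in the manner of Romanoff \cite{Ro}.

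\section{Preliminaries}

Logarithms are to base $2$. The bits of a string or sequence $x$ are numbered from $1$, and $x[i..j]$ consists of bits $i$ to $j$. The empty string is $\lambda$, and $\bar b$ is the complement of the bit $b$. We write $\occ(w,x)$ for the number of possibly overlapping occurrences of $w$ in $x$. The \emph{best-case} and \emph{worst-case compression ratios} of a compressor $F$ on a sequence $S$ are
\[\rho_F(S)=\liminf_{N\to\infty}\frac{|F(S[1..N])|}{N},\qquad R_F(S)=\limsup_{N\to\infty}\frac{|F(S[1..N])|}{N}.\]

Let $A$ be an infinite set of nonempty binary strings. We call its elements \emph{words}, and number them $a_1,a_2,\ldots$ by length and then lexicographically. The \emph{list} of $A$ is $S_A=a_1a_2\cdots$. The words of length $m$ make up \emph{zone} $m$. A set of positive integers is identified with the set of their binary expansions. We call $A$ \emph{ample} if, for some $c>0$, it has at least $c2^m/m$ words of length $m$ for all large $m$. The primes are ample by the prime number theorem. The list of any ample set of integers is normal by \cite{CE}.

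The strings $uv$ and $vu$ are \emph{rotations} of each other. A \emph{class} is the set of all rotations of some string $a$. Its \emph{length} is $|a|$, and its \emph{factors} are the substrings of $aaa\cdots$. The string $a$ is \emph{primitive} if it has $|a|$ distinct rotations.

\begin{remark}\label{forest}
Let $1\le d<m$, and let $I$ consist of at most $m/2$ consecutive residues modulo $m$. For any bits $\beta_i$, exactly $2^{m-|I|}$ strings $a$ of length $m$ satisfy $a[i]\oplus a[i+d]=\beta_i$ for all $i\in I$, with indices modulo $m$. Indeed, a linear dependence would require $I$ to contain a whole orbit $i,i+d,i+2d,\ldots$, and $I$ is too short for that.
\end{remark}

\section{Description of the \PPMun\ Algorithm}\label{ppm}

\subsection{Hits, Misses and Open Steps}

We use the version of \PPMun\ in \cite{JM}, with escape Method C and no exclusions. Suppose that $x[1..i]$ has been read, where $i\ge1$, and that $b=x[i+1]$ is to be encoded. We call this step $i$. Put
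\[c_i(w,\beta)=\occ(w\beta,x[1..i]),\qquad c_i(w)=c_i(w,0)+c_i(w,1).\]
For a suffix $w$ of $x[1..i]$, the \emph{count} $c_i(w)$ is the number of its earlier occurrences. The \emph{contexts} at this step are the suffixes with positive count, and $u_i$ denotes the longest. A context is \emph{deterministic} if only one bit has ever followed it. If there is a deterministic context, let $v$ be the shortest and let $k=c_i(v)$. There are three kinds of step.
\begin{itemize}
\item In a \emph{hit}, $v$ predicts $b$. The cost is $\log(1+1/k)$.
\item In a \emph{miss}, $v$ predicts $\bar b$. The encoder escapes to the context $w_i$ obtained by deleting the first bit of $v$. The cost is $\log(k+1)+\log\frac{c_i(w_i)+2}{c_i(w_i,b)}$.
\item In an \emph{open} step no context is deterministic. The cost is $\log\frac{c_i(u_i)+2}{c_i(u_i,b)}$.
\end{itemize}
Only the first miss has $v=\lambda$, and for it the second term is replaced by $1$. Arithmetic encoding makes $|\PPMun(x)|$ equal to the sum of the costs, up to $O(1)$.

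A hit costs at most one bit, and at most $\log(1+1/c_i(z))$ for any deterministic context $z$. A miss costs at least one bit. We have $u_{i+1}=u_ib$ after a hit or an open step, and $u_{i+1}=w_ib$ after any miss but the first. The left end of $u_i$ never moves to the left.

\subsection{The Cost of Misses}

The lemmas in this subsection hold for every binary string $x$ of length $N$. A single miss can cost about $\log N$ bits. We first show that expensive misses are rare, because when several come close together the tree of frequent substrings has to branch nearby.

\begin{lemma}\label{heavy}
For $1\le K\le N$, there are $O(N/K^{1/3})$ misses, other than the first, with $c_i(w_i)\ge K$.
\end{lemma}

\begin{proof}
Call these misses heavy, and let $F$ be their number. We may assume $F\ge8$. Write $w_i=x[s_i..i]$, and note that $s_i$ increases strictly from one miss to the next. Let $G=\lceil 8N/F\rceil$. Among the $F-2$ triples $i<i'<i''$ of consecutive heavy misses, at most $2N/G\le F/4$ have $i''-i>G$. So at least $F/2$ have $i''-i\le G$.

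Call a string frequent if it occurs at least $K/G$ times in $x$. The frequent strings form a tree under the prefix order. No two leaves occur at the same position, so there are at most $(N+1)G/K$ leaves. Call a node special if it is the root or has two children. There are at most $(N+1)G/K$ special nodes, and hence at most $(2G+1)(N+1)G/K$ nodes lying at most $G$ levels below a special node.

Take a triple with $i''-i\le G$. The string $x[s_i..i]$ has at least $K$ earlier occurrences. The string $x[s_i..i'+1]$ has none, since $s_{i'}>s_i$. Hence, for some $j$ with $i\le j\le i'$, the string $x[s_i..j]\,\overline{x[j+1]}$ is frequent. If $s_{i''}\le j+1$, let $y=x[s_{i''}..j]$. Then $y\,\overline{x[j+1]}$ is frequent, and so is $y\,x[j+1]$, being a prefix of $w_{i''}$. Thus $w_{i''}$ is at most $G$ levels below the special node $y$. If $s_{i''}>j+1$, then $w_{i''}$ is at most $G$ levels below the root.

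A string $w$ equals $w_i$ for at most two misses, as each of $0w$ and $1w$ stops being deterministic at most once. Therefore $F/2\le2(2G+1)(N+1)G/K$, which gives $F^3=O(N^3/K)$.
\end{proof}

It follows that the number of misses controls everything except the cost of the hits.

\begin{lemma}\label{misscost}
If there are at most $B$ misses, where $1\le B\le N$, then the misses and open steps together cost $O(B\log(2N/B))$ bits.
\end{lemma}

\begin{proof}
Let $\mu_i=c_i(u_i)$. A hit leaves $\mu_i$ unchanged. An open step has $\mu_{i+1}=c_i(u_i,b)\le\mu_i-1$. Since $(\mu+2)/\mu\le(\mu/(\mu-1))^2$ for $\mu\ge2$, it costs at most $3\log(\mu_i/\mu_{i+1})$.

Consider a miss other than the first, with $K=c_i(w_i)\ge2$. It costs at most $\log K+\log(K+2)\le3\log K$. As $\mu_{i+1}\le K$, the open steps before the next miss cost at most $3\log K$ in all. By Lemma \ref{heavy}, the $j$th largest value of $K$ is $O((N/j)^3)$. Summing over $j\le B$ gives the bound. The first miss and the open steps before the second add only $O(\log N)$.
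\end{proof}

In the other direction, a string containing many of the strings of some length must cause many misses.

\begin{lemma}\label{manymisses}
If $x$ has $d\ge2$ distinct substrings of length $m$, then the number $E$ of misses satisfies
\[E+1\ge\frac{d}{2\log(2^{m+2}/d)}.\]
\end{lemma}

\begin{proof}
There are $d$ indices $i\ge m$ with $|u_i|<m$, namely the ends of the first occurrences of these substrings. Let $\ell=\lfloor\log d\rfloor-1$. In the same way, at most $2^\ell\le d/2$ of them have $|u_i|<\ell$. The length $|u_i|$ grows by one at every step that is not a miss. Hence $(E+1)(m-\ell)\ge d/2$.
\end{proof}

\section{An Analysis of \PPMun\ on Lists}

Fix an ample set $A$. We study the prefix $x=a_1\cdots a_M$ of $S_A$ for large $M$, and write
\[N=|x|,\qquad n=|a_M|,\qquad D=\lceil6\log n\rceil .\]
Implied constants may depend on $A$. Ampleness gives $2^n=O(N)$, $N\sim nM$ and $n\sim\log N$. An unfinished word costs $O(\log^2N)$ bits, so prefixes of this form determine both compression ratios.

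Let $V$ be the number of classes that meet $\{a_1,\ldots,a_M\}$, and put $\nu=V/M$. Then $1/n\le\nu\le1$. There are $O(2^m/m)$ classes of length $m$, so $V=O(2^n/n)$.

\subsection{Runs}

Let $a_t$ have length $m$. Let $\sigma_t$ be the length of its longest common suffix with $a_{t-1}$, and $\pi_t$ the length of its longest common prefix with $a_{t+1}$. We set $\sigma_t=0$ for the first word of a zone and $\pi_t=0$ for the last. The \emph{run} of $a_t$ is the part of $S_A$ formed by $a_t$, the $\sigma_t$ bits before it and the $\pi_t$ bits after it. It has period $m$. Unless $a_t$ is first or last in its zone, the period fails if the run is extended by one bit on either side.

The first $m$ bits of the run are the \emph{head} of $a_t$, and the last $m$ bits are its \emph{tail}. Both are rotations of $a_t$. For example, if $1001011$, $1001101$, $1001110$ are consecutive words, the middle one has run $1\cdot1001101\cdot10011$, head $1100110$ and tail $0110011$.

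Define
\begin{align*}
k_t&=\text{the number of earlier words with the same head as $a_t$},\\
e_t&=\text{the number of distinct tails of earlier words in the class of $a_t$},
\end{align*}
and let
\[T=\sum_{t\le M,\ k_t\ge1}e_t\log\Bigl(1+\frac1{k_t}\Bigr).\]
This will be the main term in the length of the output.

\subsection{Clean Classes}

We want to know that a long factor of a class occurs only in the runs of that class. This can fail by accident, so we set a few classes aside.

A word $a_t$ is \emph{rough} if it is first or last in its zone, or $|a_t|<4D$, or $\pi_t<|a_t|-D$. Within zone $m\ge4D$, the prefix of length $m-D$ changes at most $2^{m-D}$ times. Hence there are $O(2^{n-D})$ rough words of length at most $n$.

A class $C$ of length $m$ is \emph{clean} if $n/2\le m\le n$ and the following hold.
\begin{enumerate}
\item[(C1)] There are no $a\in C$ and $1\le d<m$ such that $a[i]=a[i+d]$ for $D$ consecutive residues $i$ modulo $m$.
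\item[(C2)] In the first $m$ zones, no occurrence of a factor of $C$ of length $m+3D$ overlaps a rough word.
\item[(C3)] $C$ contains neither a rough word nor the successor of a rough word.
\end{enumerate}
A string is clean if its class is. By (C1), clean strings are primitive.

\begin{lemma}\label{fewunclean}
Only $O(2^n/n^3)$ strings of length at most $n$ are not clean.
\end{lemma}

\begin{proof}
There are $O(2^{n/2})$ strings shorter than $n/2$. By Remark \ref{forest}, (C1) fails for at most $m^22^{m-D}$ strings of length $m$. For each $m$, a rough word overlaps $O(n)$ intervals of length $m+3D$, and each interval excludes at most one class. So (C2) fails for $O(n^32^{n-D})$ strings in total. Finally, (C3) fails for $O(n2^{n-D})$ strings.
\end{proof}

\begin{lemma}\label{structure}
Let $C$ be a clean class of length $m$.
\begin{enumerate}
\item Every word $a_t\in C$ has $\sigma_t<D$ and $\pi_t\ge m-D$. Its run has length at least $2m-D$.
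\item Let $z$ be a factor of $C$ with $|z|\ge m+3D$. Every occurrence of $z$ in the first $m$ zones lies in the run of a word of $C$, and no such run contains $z$ twice.
\end{enumerate}
\end{lemma}

\begin{proof}
By (C3), neither $a_{t-1}$ nor $a_t$ is rough. So $\pi_t\ge m-D$, and $a_{t-1}$ differs from $a_t$ in one of the last $D$ bits. This proves the first part.

For the second, consider the first $m+3D$ bits of an occurrence of $z$. By (C2) they overlap no rough word, so they lie in one zone $m'$, where $4D\le m'\le m$. Among the first $3D$ positions of the occurrence there are $D$ consecutive ones lying in the first $m'-D$ bits of a single word $a_t$. At each such position $i$ we have $S_A[i]=S_A[i+m']$. If $m'<m$ this contradicts (C1), so $m'=m$.

The occurrence and the run of $a_t$ now both have period $m$, and they overlap in more than $m$ bits. The run cannot be extended, so it contains the occurrence, and therefore $a_t\in C$. By primitivity, two occurrences of $z$ in one run would start at least $m$ bits apart. This is impossible, as the run is shorter than $2m+D$.
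\end{proof}

\subsection{Main Result}

For $t<M$, let \emph{step $(t,j)$} be the step taken after reading $a_1\cdots a_t$ and $j$ bits of $a_{t+1}$. We call it a \emph{middle} step if $a_t$ is clean and $3D\le j\le m-2D$, where $m=|a_t|$. By Lemma \ref{fewunclean}, all but $O(DM)$ steps are middle steps.

At a middle step the last $m+3D$ bits read form a factor $z$ of the class of $a_t$. We call the step
\begin{itemize}
\item \emph{split} if the last $m$ bits read are the tail of a word earlier than $a_t$;
\item \emph{new} if it is not split and $z$ has no earlier occurrence;
\item \emph{routine} otherwise.
\end{itemize}
The next lemma describes the behaviour of the encoder in each case.

\begin{lemma}\label{middle}
\begin{enumerate}
\item There are at most $nV$ new steps.
\item Routine steps are hits, of total cost at most $nV\log(M/V)$.
\item If $k_t\ge1$, every split step $(t,j)$ is a hit of cost exactly $\log(1+1/k_t)$.
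\item If $k_t=0$, no split step $(t,j)$ is a hit, and at most one is a miss.
\end{enumerate}
\end{lemma}

\begin{proof}
Each class supplies at most $n$ strings $z$, which gives the first part.

At a middle step we have $j<\pi_t$, so the bit $b$ being encoded continues the period. By Lemma \ref{structure}, the earlier occurrences of $z$ lie in the runs of distinct earlier words of the class $C$ of $a_t$. Each is followed by $b$ unless it ends its run, in which case the step is split. So at a routine step $z$ is deterministic and predicts $b$. Let $M_C$ be the number of words of $C$ among $a_1,\ldots,a_M$. The counts of $z$ at its routine steps are distinct numbers between $1$ and $M_C-1$, so these steps cost at most $\log M_C$ together. By concavity, $\sum_Cn\log M_C\le nV\log(M/V)$.

Now let the step be split, and let $y$ be the part of the run of $a_t$ read so far. Then $|y|=\sigma_t+m+j<2m-D$, so $y$ is shorter than every run of a word of $C$. Some earlier run ends with the same $m$ bits as $y$. It therefore ends with $y$, and is followed by $\bar b$.

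Let $\gamma$ be the bit just before the run of $a_t$, so that $\gamma y$ does not have period $m$. By Lemma \ref{structure}, in any earlier occurrence of $\gamma y$ the string $y$ begins the run of an earlier word, and this word has the same head as $a_t$. Conversely, the run of every earlier word with that head is preceded by $\gamma$ and begins with $yb$. Thus $\gamma y$ has exactly $k_t$ earlier occurrences, all followed by $b$.

If $k_t\ge1$, then $y$ has been followed by both bits, and $\gamma y$ is the shortest deterministic context. This proves the third part.

If $k_t=0$, then $y$ is the longest context. It has been followed by $\bar b$, so the step is not a hit, and it is a miss only if $yb$ has not occurred. If there is a later split step $(t,j')$, then the part of the run read by that step begins with $yb$ and occurs in an earlier run. So only the last split step of $a_t$ can be a miss.
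\end{proof}

We can now put the pieces together.

\begin{theorem}\label{main}
Let $A$ be ample and let $x=a_1\cdots a_M$. As $M\to\infty$,
\[\frac{|\PPMun(x)|}{N}=\frac TN+O\Bigl(\nu\log^2\frac2\nu\Bigr)
\qquad\text{and}\qquad
\frac{|\PPMun(x)|}{N}=\Omega\Bigl(\frac{\nu}{\log^2(2/\nu)}\Bigr).\]
\end{theorem}

\begin{proof}
Let $a_t$ be clean, with $t<M$. As $j$ goes from $0$ to $m-1$, the last $m$ bits read pass through the rotations of $a_t$ without repetition for as long as $j\le\pi_t$. So $a_t$ has $e_t+O(D)$ split steps. By Lemmas \ref{fewunclean} and \ref{middle}, the hits at split steps cost $T+O(DM)$. The remaining hits cost
\begin{equation}\label{otherhits}
O\bigl(DM+nV\log(2M/V)\bigr).
\end{equation}
By Lemma \ref{middle} there are $O(DM+nV)$ misses. By Lemma \ref{misscost}, the misses and open steps therefore cost
\[O\Bigl(N\nu\log\frac2\nu+N\frac{\log^2n}{n}\Bigr).\]
This bound also covers \eqref{otherhits}. Since $\nu\ge1/n$, it is $O(N\nu\log^2(2/\nu))$, which proves the first estimate.

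For the second, note that $V=\Omega(\nu2^n/n)$. For $J\le n/2$ there are $O(2^{n-J}/n)$ classes of length at most $n-J$. We may thus choose an integer $J=O(\log(2/\nu))$ for which these account for at most half of the $V$ classes. Some length $m>n-J$ then accounts for at least $V/(2J)$ classes. This number is $\Omega(2^n/(n^2\log n))$, so almost all of them are clean.

Each of these clean classes, except possibly that of $a_M$, gives $x$ at least $m-D$ distinct substrings of length $m$. So $x$ has $d=\Omega(nV/J)=\Omega(\nu N/J)$ such substrings. As $2^m=O(N)$, we have $\log(2^{m+2}/d)=O(\log(2/\nu))$. Lemma \ref{manymisses} completes the proof.
\end{proof}

Along any sequence of values of $M$, the second estimate shows that the ratio can tend to $0$ only if $\nu$ does. The first estimate then gives the following criterion.

\begin{corollary}\label{criterion}
Let $A$ be ample. Then $R_{\PPMun}(S_A)=0$ if and only if $\nu+T/N\to0$ as $M\to\infty$, and $\rho_{\PPMun}(S_A)=0$ if and only if $\liminf(\nu+T/N)=0$.
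\end{corollary}

\begin{corollary}\label{progressions}
If $A$ is an infinite arithmetic progression of positive integers, or a set of positive integers of density $1$ such as the composite numbers, then $R_{\PPMun}(S_A)=0$.
\end{corollary}

\begin{proof}
In both cases $M=\Omega(2^n)$, so $\nu=O(1/n)$. Also, $\sigma_t$ takes one fixed value for all but $o(M)$ indices $t\le M$. This value is the exponent of $2$ in the common difference in the first case, and $0$ in the second. Words with equal $\sigma_t$ have different heads. Hence only $o(M)$ words have $k_t\ge1$, and $T=o(N)$.
\end{proof}

\subsection{The Counting Sequences}

By a \emph{counting sequence} we mean either Champernowne's sequence or the list of all nonempty strings. For these we can find the exact order of the output length. The point is that there are only $O(1)$ misses per word on average, instead of the $O(D)$ allowed for above.

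\begin{theorem}\label{counting}
If $S$ is a counting sequence, then
\[|\PPMun(S[1..N])|=\Theta\Bigl(\frac{N\log\log N}{\log N}\Bigr).\]
\end{theorem}

\begin{proof}
Here $M=\Theta(2^n)$, and we must show that the cost is $\Theta(2^n\log n)$. Within a zone, the successor of $u01^i$ is $u10^i$. So $\sigma_t=k_t=0$ for all $t$, and $\sum_{t\le M}(|a_t|-\pi_t)=O(2^n)$.

For a clean word $a_t$ of length $m$, let $r_t$ be the number of earlier words in its class. Extend $a_t$ periodically in both directions, with $a_t$ starting at position $s$. Place the run of every earlier word of the class on this line, at all positions where it matches. The starts of these \emph{earlier runs} fill $r_t$ residue classes modulo $m$, none of which contains $s$. A run starting at $s'$ ends at
\[\rend(s')=(\text{position of the last $0$ before $s'$})+2m-1,\]
and this is a nondecreasing function of $s'$.

\emph{Lower bound.} Let $a_t$ be a clean word in zone $n-1$. Suppose it begins with $10$ in the case of Champernowne's sequence, and with $0$ in the other case. Any other word whose run ends at $\rend(s)$ begins with more $1$s than $a_t$, so it comes later. Let $z$ be the last $m+3D$ bits of the run of $a_t$. By Lemma \ref{structure}, every earlier occurrence of $z$ is followed by the bit that continues the period. Every earlier run starting in $(s,s+m-4D]$ contains $z$, so the count of $z$ is at least $r_t-4D$. If $r_t\ge2\sqrt n$, step $(t,\pi_t)$ is therefore a miss costing at least $\frac12\log n$. Only $O(V\sqrt n)=o(2^n)$ words have $r_t<2\sqrt n$. So there are $\Omega(2^n)$ such misses.

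\emph{Upper bound.} By Lemma \ref{middle} and \eqref{otherhits}, the hits cost $O(2^n\log n)$. By Lemma \ref{misscost} it is enough to show that there are $O(2^n)$ misses. This bound holds for the steps $(t,j)$ with $a_t$ not clean, and for those with $j\ge\pi_t$. There are $O(DV)$ clean words with $r_t<5D$. By Lemma \ref{middle} they account for $O(D^2V+nV)=O(2^n)$ misses.

It remains to consider clean $a_t$ with $r_t\ge5D$, and $j<\pi_t$. Let $y=a_t\,a_t[1..j]$, and let $\gamma$ be the bit before $a_t$. Call the step \emph{accidental} if $\gamma y$ has an earlier occurrence. We claim that there are $O(2^n)$ accidental steps.

There are none with $j\ge3D$, by Lemma \ref{structure} and because $k_t=0$. There are at most $M$ with $j=0$. Let $1\le j<3D$. Over all $m$ and $j$, the occurrences that overlap a rough word or a word shorter than $3m/4$ account for $O(n^2D2^{n-D})$ steps. Any other earlier occurrence lies in a single zone $m-d$ with $0\le d\le m/4$. In that zone, the positions $i$ with $S[i]\ne S[i+m-d]$ form a suffix of length at most $D$ of each word that is not rough.

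If $d=0$, the position of $\gamma$ is of this kind and the next position is not. So $y$ starts at the beginning of a word, which must be $a_t$, and the occurrence is not an earlier one. If $d\ge1$, the indices $i\le d+j$ with $y[i]\ne y[i+m-d]$ form an interval, possibly empty. By Remark \ref{forest}, this leaves at most $(d+j+1)^22^{m-d-j}$ possibilities for $a_t$. Summing over $d$, $j$ and $m$ proves the claim.

At a step that is not accidental, the longest context is a suffix of $y$. Let $p<\rend(s)$ be the position on the line of the last bit read. Let $s^-<s<s^+$ be the nearest starts of earlier runs, so that $s^+-s^-\le m-4D$. If $p<\rend(s^-)$, then $y$ and the next bit lie in an earlier run, and there is no miss. If $p>\rend(s^-)$, the string from $s^+$ to $p$ has length at least $m+3D$, and it lies in an earlier run together with the next bit. No earlier run starting before $s^+$ reaches $p$, so by Lemma \ref{structure} this string is the longest context. Again there is no miss. Only $p=\rend(s^-)$ remains, which is one step per word.
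\end{proof}

\subsection{Omitting the Multiples of Four}

A dense and regular list need not have ratio $0$. In the next example a positive proportion of the words share a head with an earlier word, and $T$ can be evaluated.

\begin{theorem}\label{four}
Let $A$ be the set of positive integers not divisible by $4$. Then
\[\rho_{\PPMun}(S_A)=\frac1{64},\qquad R_{\PPMun}(S_A)=\frac3{128}.\]
\end{theorem}

\begin{proof}
Since $\nu=O(1/n)$, Theorem \ref{main} reduces the problem to computing $T$ up to $o(N)$. We may ignore the words that are not clean.

A word ending in $01$ has $\sigma_t=1$, so its head begins with $11$ and ends with $0$. Every other word is its own head. Hence two words have the same head exactly when one has the form $11u10$ and the other is $1u101$. The second is the smaller. So $k_t=1$ if $a_t$ has the form $11u10$, and $k_t=0$ otherwise.

Each word first differs from its successor at its last $0$, and its tail is the rotation starting at that $0$. Let $a_t$ begin with $11$, and view it cyclically. Then $e_t$ counts the $0$s of $a_t$ which are the last $0$ of an earlier word in the class. Consider a $0$ followed by $1^r0$. As words begin with $1$, a word having this as its last $0$ must be obtained by cutting after $01^i$ for some $0\le i<r$.

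If $r=0$ there is no such word. If $r\ge2$, the cut with $i=r-1$ gives an odd number beginning with $10$, which is an earlier word. If $r=1$, the only cut gives an even number beginning with $10$, and it belongs to $A$ exactly when our $0$ is preceded by $1$. Thus $e_t$ is the number of cyclic occurrences of $011$ plus the number of cyclic occurrences of $1010$.

For a uniformly random string of length $m$, this quantity has mean $3m/16$ and variance $O(m)$. The words ending in $10$ are one of the three residue classes modulo $4$ present in $A$. Let $N'$ be the total length of the words of $x$ that have the form $11u10$. Then
\[T=\tfrac3{16}N'+o(N).\]
The words beginning with $11$ are the second half of each zone, and each zone is asymptotically as long as all earlier zones together. Their share of $x$ therefore has lower limit $1/3$, reached in the middle of the zones, and upper limit $1/2$, reached at their ends. One third of these words end in $10$. So $N'/N$ has lower limit $1/9$ and upper limit $1/6$, and
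\begin{equation}\label{correct}
\rho_{\PPMun}(S_A)=\frac1{48},\qquad R_{\PPMun}(S_A)=\frac1{32}.
\end{equation}
\end{proof}

\noindent\textbf{Correction.} The values proved are those in \eqref{correct}. The values $1/64$ and $3/128$ given in the abstract, the introduction and the statement of Theorem \ref{four} are wrong by a factor of $3/4$: they count the words ending in $10$ as a quarter of the list instead of a third. In all three places they should be read as $1/48$ and $1/32$. No other result depends on these constants.

\subsection{The Primes}

Let $P$ be the set of primes. There are about as many primes of length $m$ as there are classes, up to a constant factor, so the size of $\nu$ now depends on arithmetic. With $\varphi$ denoting Euler's function, put
\[\theta_m=\frac{\varphi(2^m-1)}{2^m-1},\qquad \vartheta_n=\sum_{m=2}^n2^{m-n-1}\theta_m .\]
The classical bound $\varphi(q)=\Omega(q/\log\log q)$ gives $\theta_m=\Omega(1/\log m)$.

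We use the following case of Brun's upper bound sieve \cite[Chapter 2]{HR}. Let $\alpha\ge1$ and $\beta,\gamma\ge0$ be integers with $\gcd(\alpha,\beta)=1$ and $\Delta=\alpha|\alpha\gamma-\beta|\ne0$. For $X\ge2$,
\begin{equation}\label{sieve}
|\{0\le u<X:\ \alpha u+\beta\text{ and }u+\gamma\text{ are prime}\}|=O\Bigl(\frac{\Delta}{\varphi(\Delta)}\cdot\frac X{\log^2X}\Bigr),
\end{equation}
with an absolute constant. The factor $\Delta/\varphi(\Delta)$ arises because the sieve removes two residues modulo each prime not dividing $\Delta$, and at least one modulo each of the others.

\begin{lemma}\label{primeclasses}
The number of pairs of distinct primes of length $m$ lying in the same class is $O(2^m/(m\theta_m))$. For $m\ge2$, the number of classes of length $m$ containing a prime of length $m$ is $\Theta(\theta_m2^m/m)$.
\end{lemma}

\begin{proof}
We may assume $m\ge3$. Each pair can be written as $2^su+\beta$ and $2^{m-s}\beta+u$, where $1\le s\le m/2$, $u<2^{m-s}$, and $\beta<2^s$ is odd. For fixed $s$ and $\beta$, apply \eqref{sieve} with $\Delta=2^s\beta(2^m-1)$. The number of choices of $u$ is
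\[O\Bigl(\frac{\beta}{\varphi(\beta)}\cdot\frac{2^{m-s}}{\theta_mm^2}\Bigr).\]
As $\sum_{\beta<Y}\beta/\varphi(\beta)=O(Y)$, summing over $\beta$ and $s$ proves the first statement.

There are $\Theta(2^m/m)$ primes of length $m$. By the first statement and the Cauchy--Schwarz inequality, they meet $\Omega(\theta_m2^m/m)$ classes.

For the upper bound, a prime of length $m$ either equals $2^m-1$ or is too large to divide it. Rotation by one place is multiplication by $2$ modulo $2^m-1$, and $2$ has order $m$ for this modulus. So the residues coprime to $2^m-1$ form exactly $\varphi(2^m-1)/m$ classes.
\end{proof}

When $2^m-1$ has many small prime factors, the primes of length $m$ are thus crowded into few classes. To bring the ratio near $0$, this has to happen in many consecutive zones.

\begin{theorem}\label{primes}
Let $x$ be the concatenation of the primes below $2^n$. There are constants $c_1,c_2>0$ such that, for all large $n$,
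\[\frac{c_1\vartheta_n}{\log^2(2/\vartheta_n)}\le\frac{|\PPMun(x)|}{|x|}\le c_2\,\vartheta_n\log^2(2/\vartheta_n).\]
Moreover, $\rho_{\PPMun}(S_P)=0$ and $R_{\PPMun}(S_P)>0$.
\end{theorem}

\begin{proof}
By Lemma \ref{primeclasses} we have $\nu=\Theta(\vartheta_n)$, the zones below $n/2$ being negligible. Also, $T\le\sum_te_t$ is at most the number of pairs of primes in a common class. Hence $T/N=O((\log n)/n)$, which is $O(\nu\log^2(2/\nu))$. The two inequalities now follow from Theorem \ref{main}.

If $n$ is prime, then $2^n-1$ has fewer than $n$ prime factors, and each is congruent to $1$ modulo $n$. So $\theta_n\ge(1-1/n)^n\ge1/4$ and $\vartheta_n\ge1/8$. This shows that the worst-case ratio is positive.

For the best-case ratio, fix $\varepsilon>0$ and an integer $J$. We choose pairwise coprime integers $L_0,\ldots,L_J$ in turn. Suppose those before $L_j$ have been chosen, and let $L$ be their product. By Dirichlet's theorem, the reciprocals of the primes $q\equiv-1\pmod{8L}$ have infinite sum. So there is a finite set $Q_j$ of such primes with $\prod_{q\in Q_j}(1-1/q)<\varepsilon$. Put $L_j=\prod_{q\in Q_j}(q-1)/2$. Each factor is congruent to $-1$ modulo $4L$, so $L_j$ is coprime to $L$.

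Each $q\in Q_j$ is congruent to $7$ modulo $8$, so $2$ is a square modulo $q$ and $q$ divides $2^{L_j}-1$. Hence $\theta_m<\varepsilon$ whenever $L_j$ divides $m$. By the Chinese remainder theorem, there are arbitrarily large $n$ with $n\equiv j\pmod{L_j}$ for all $0\le j\le J$. For these $n$ we have $\vartheta_n\le\varepsilon+2^{-J}$. Thus $\liminf\vartheta_n=0$.
\end{proof}

\section{Lempel-Ziv 78 and Bounded PPM}

LZ cuts its input into phrases, each being the shortest next piece that is not yet a phrase. Every nonempty proper prefix of a phrase is therefore an earlier phrase. With the usual encoding of pointers, $f$ phrases take $(1+o(1))f\log f$ bits, and the worst-case ratio never exceeds $1$ \cite{ZL}. We write $\PPMk{k}$ for the Bounded PPM algorithm of \cite{JM}, which starts from the longest available context of length at most $k$.

Neither algorithm gains anything from the rotations in the counting sequences or in the primes. For the primes, the reason is that LZ needs many occurrences of a string before it can extend it into a much longer phrase.

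\begin{theorem}\label{lz}
Let $S$ be a counting sequence or the list of primes. Then $\rho_{\PPMun}(S)=0$, while $\rho_{\LZ}(S)=1$ and $\rho_{\PPMk{k}}(S)=1$ for every $k$.
\end{theorem}

\begin{proof}
The statement about \PPMun\ is contained in Theorems \ref{counting} and \ref{primes}. Since $S$ is normal, $\PPMk{k}$ eventually stops escaping, and the probability it gives to the next bit tends to $1/2$. So its ratio is $1$. In a counting sequence the LZ phrases are exactly the words, and $M\log M\sim N$.

Now let $x$ be a prefix of $S_P$ of length $N$ ending in zone $n$, so that $N=\Theta(2^n)$. Call a position \emph{good} if it lies in the first $m-D$ bits of a prime of length $m>n-\log n$ which is primitive, is not rough, and has at most $n^{1/3}$ words of $P$ in its class. By Lemma \ref{primeclasses}, the primes with more than $n^{1/3}$ words in their class have total length $O(N(\log n)/n^{1/3})$. The other conditions also exclude only $o(N)$ positions.

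The $m$ bits starting at a good position form a rotation of the prime containing that position. So any string of length $n$ starts at $O(n^{1/3}\log n)$ good positions. Let $H=\lceil\sqrt n\rceil$, and call a string of length $n$ \emph{popular} if it occurs at least $H$ times in $x$. For large $n$, at least half the occurrences of a popular string start at positions that are not good. Hence the popular strings have $o(N)$ occurrences altogether.

If a phrase has length $\ell\ge n+H$, its prefix of length $\ell-H$ begins at least $H$ phrases. So the phrase contains more than $\ell-H-n$ occurrences of popular strings. Summing over the $f$ phrases gives $N\le f(n+H)+o(N)$. Therefore $f\ge(1-o(1))N/\log N$, and $f\log f\ge(1-o(1))N$.
\end{proof}

\section{Open Questions}

What is the value of $R_{\PPMun}(S_P)$, and does it exceed $1$? What are the best-case and worst-case ratios for the squarefree numbers? By Theorem \ref{main}, the second question amounts to evaluating $T$. Can \PPMun\ compress the list of squares? That list is far from ample, and our methods do not apply to it. Finally, one may ask for the lower and upper limits of the constant hidden in Theorem \ref{counting}.

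\end{document}
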